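\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tau}{\mathrm{T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\om}{\overline{\omega}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\set}[1]{\left\{#1\right\}}
\DeclareMathOperator{\Supp}{Supp}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{defn}{Definition}

\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title[Oscillation costs in arbitrary dimensions]{Optimal transportation with an oscillation-type cost: the multi-dimensional case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the dimensions in which the oscillation $\omega_\delta(T)=\sup_{|x-x'|<\delta}|T(x)-T(x')|$ always has a minimizer among the maps sending an absolutely continuous measure $\mu$ on $\R^d$ onto a measure $\nu$ on $\R^m$: this happens if and only if $m=1$. For $m=1$ and any $d$ it is enough that $\mu$ gives no mass to Lipschitz hypersurfaces, which extends the theorem of Lesesvre, Pegon and Santambrogio for $d=m=1$. For $m\geq2$ and any $d$ we construct absolutely continuous measures with no optimal map. If $d\leq m$, and in particular if $d=m\geq 2$, they can be chosen with smooth positive densities on convex bodies.
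\end{abstract}

\maketitle

\noindent{\bf MSC 2020} Primary: 49Q22, Secondary: 49J45, 28A75

\noindent{\bf Keywords:} Monge--Kantorovich, optimal transportation, modulus of continuity, non-existence of optimal maps, Nikodym sets

\tableofcontents

\section{Introduction and motivations}

In the classical transport problem one looks for a map $T$ carrying a probability $\mu$ onto a probability $\nu$, written $T_\#\mu=\nu$, and each particle pays for its own displacement. A different question arises when the cost is paid by pairs of particles, and measures how far the map separates points that were close. Lesesvre, Pegon and Santambrogio \cite{LPS} studied the problem
\[
\min\set{\omega_\delta(T) : T_\#\mu=\nu},\qquad \omega_\delta(T)=\sup_{|x-x'|<\delta}|T(x)-T(x')|,
\]
where the scale $\delta>0$ is fixed. Their motivation comes from privacy in location-based services. The positions of the users are disguised by a map which makes their distribution uniform, and a small value of $\omega_\delta$ lets a server discard most pairs of users who are not within distance $\delta$ of each other.

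A bound on $\omega_\delta$ does not prevent oscillations at smaller scales, so minimizing sequences need not be compact. The main theorem of \cite{LPS} is that an optimal map nevertheless exists when both measures are on the real line and $\mu$ has no atom. Its proof encloses an optimal plan in a strip, cuts the line into finitely many intervals on which the two edges of the strip have the same monotonicity, and uses a monotone rearrangement on each of them. The multi-dimensional case is left open there, and we know of no later progress on it. Existence of maps has been studied for related costs: the maximal displacement \cite{CDJ}, the Gromov--Wasserstein distortion \cite{DLV}, and costs with a nonlocal regularization \cite{CDIS}. None of these results applies to $\omega_\delta$, which is a supremum over pairs of points.

In this paper we answer the existence question for $\mu$ on $\R^d$ and $\nu$ on $\R^m$, for all $d$ and $m$. The answer depends only on the dimension of the target.
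\begin{itemize}
\item If $m=1$, an optimal map exists for every $d$ and every $\nu$, provided $\mu$ gives no mass to Lipschitz hypersurfaces (Theorem \ref{thm:exist}). For $d=1$ this is exactly the theorem of \cite{LPS}. For $d\geq2$ it is not enough that $\mu$ has no atom, nor even that it vanishes on $\mathcal H^{d-1}$-negligible sets (Theorem \ref{thm:sharp}).
\item If $m\geq2$, existence fails for every $d$, even for two absolutely continuous measures (Theorem \ref{thm:rough}). If moreover $d\leq m$, it fails for smooth positive densities on convex bodies (Theorem \ref{thm:convex}). In particular the case $d=m\geq2$ left open in \cite{LPS} has a negative answer.
\end{itemize}

For the existence theorem we borrow the strips of \cite{LPS}. We replace the monotone rearrangements by a secondary variational problem, a selection device which is familiar from the $L^1$ and $L^\infty$ transport problems (see \cite{AP,CDJ}). The selected plan can be turned into a map unless the vertical sections of the strip are strictly nested over a set of positive measure. The new geometric fact is that such a set is covered, up to a negligible part, by countably many Lipschitz hypersurfaces. This leads to an assumption on $\mu$ of the same kind as for the quadratic cost \cite{McC}.

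The paper is organised as follows. Section 2 recalls the Kantorovich formulation and shows that it has the same value as the original problem. Section 3 proves the existence theorem, and Section 4 contains the three counter-examples. Section 5 extends the existence theorem to unbounded supports and to Riemannian manifolds.

\section{The problem and its Kantorovich formulation}

Let $\delta>0$, and let $\mu$ and $\nu$ be probabilities on $\R^d$ and $\R^m$, with supports $\Omega$ and $\Omega'$. Until Section 5 these supports are compact. Norms are Euclidean, $B(x,r)$ is an open ball, and $|A|$ is the Lebesgue measure of a set $A$. We denote by $\Tau(\mu,\nu)$ the set of \textbf{transport maps}, that is, of Borel maps $T:\Omega\to\Omega'$ with $T_\#\mu=\nu$. It is classical that this set is not empty when $\mu$ has no atom. The functional to be minimized on it is
\begin{equation*}\tag{$M_\delta$}
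\omega_\delta(T)=\sup\set{|T(x)-T(x')| : x,x'\in\Omega,\ |x-x'|<\delta}.
\end{equation*}

\subsection{Kantorovich formulation}

Let $\Pi(\mu,\nu)$ be the set of \textbf{transport plans}, the probabilities on $\Omega\times\Omega'$ with marginals $\mu$ and $\nu$.

\begin{defn}
A set $\Gamma\subset\R^d\times\R^m$ is \textbf{$K$-admissible} if $|y-y'|\leq K$ whenever $(x,y),(x',y')\in\Gamma$ and $|x-x'|<\delta$.
\end{defn}

The closure of a $K$-admissible set is $K$-admissible. The relaxed cost introduced in \cite{LPS} is
\begin{equation*}\tag{$K_\delta$}
\om_\delta(\gamma)=\min\set{K : \Supp\gamma\text{ is $K$-admissible}},\qquad\gamma\in\Pi(\mu,\nu).
\end{equation*}
Thus $\om_\delta(\gamma)\leq K$ if and only if $\gamma$ is concentrated on a $K$-admissible set. This is also equivalent to saying that $\gamma\otimes\gamma$ vanishes on the open set $\{|x-x'|<\delta,\ |y-y'|>K\}$, a condition which is closed under weak convergence. Hence $\om_\delta$ has a minimizer on $\Pi(\mu,\nu)$, as was shown in \cite{LPS}.

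\begin{rem}
The plan $\gamma_T=(\mathrm{id},T)_\#\mu$ satisfies $\om_\delta(\gamma_T)\leq\omega_\delta(T)$, and equality holds after changing $T$ on a $\mu$-negligible set. Indeed, $\Supp\gamma_T$ is compact and projects onto $\Omega$. At the points where $(x,T(x))\notin\Supp\gamma_T$, replace $T(x)$ by the lexicographically smallest $y$ with $(x,y)\in\Supp\gamma_T$, which is a Borel function of $x$. It will therefore be enough to construct maps almost everywhere.
\end{rem}

\subsection{Equality of the two values}

The next statement is the analogue of Pratelli's theorem for integral costs \cite{Pra}.

\begin{prop}\label{prop:nogap}
If $\mu$ has no atom, then $\inf_{\Tau(\mu,\nu)}\omega_\delta=\min_{\Pi(\mu,\nu)}\om_\delta$.
\end{prop}

\begin{proof}
Let $\gamma$ be an optimal plan, $K$ its cost and $\Gamma$ its support. Partition $\Omega'$ into finitely many Borel sets $Y_j$ of diameter at most $\ve$, and let $X_j$ be the projection on $\Omega$ of the compact set $\Gamma\cap(\Omega\times\overline{Y_j})$. On each cell $A$ of the finite partition of $\Omega$ generated by the $X_j$, let $T$ be any map sending $\mu_{|A}$ onto the second marginal of $\gamma_{|A\times\Omega'}$. Then $T_\#\mu=\nu$.

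For almost every $x\in A$, the point $T(x)$ lies in some $Y_j$ with $\gamma(A\times Y_j)>0$. For such a $j$ we have $A\subset X_j$, so there is $y$ with $(x,y)\in\Gamma$ and $|y-T(x)|\leq\ve$. Hence $\om_\delta(\gamma_T)\leq K+2\ve$, and the above remark concludes the proof.
\end{proof}

\section{Existence of an optimal transport map onto the line}

By a \textbf{Lipschitz hypersurface} of $\R^d$ we mean the graph of a Lipschitz function defined on a hyperplane. For $d=1$ this is a point. Here is the existence theorem.

\begin{thm}\label{thm:exist}
Let $d\geq1$, and let $\mu$ and $\nu$ be compactly supported probabilities on $\R^d$ and $\R$ respectively. If $\mu$ gives no mass to Lipschitz hypersurfaces, then for every $\delta>0$ there exists $T\in\Tau(\mu,\nu)$ such that
\[
\omega_\delta(T)=\min_{\Pi(\mu,\nu)}\om_\delta .
\]
In particular $T$ is an optimal transport map for the cost $\omega_\delta$.
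\end{thm}

Throughout this section the assumptions of the theorem are in force, $K$ is the minimal value of $\om_\delta$, and $\Gamma$ is the support of an optimal plan.

\subsection{Preliminary remarks and definitions}

We first recall the construction of a conjugate strip from \cite[Section 3.1]{LPS}, which does not use the dimension of $\Omega$. For a bounded function $\phi$ on $\Omega$ set
\[
\phi^\uparrow(x)=\inf_{\Omega\cap B(x,\delta)}\phi,\qquad\phi^\downarrow(x)=\sup_{\Omega\cap B(x,\delta)}\phi .
\]
Since the balls are open, $\phi^\uparrow$ is upper semicontinuous and $\phi^\downarrow$ is lower semicontinuous. Let $f_0(x)=\min\{y:(x,y)\in\Gamma\}$ and
\[
g=f_0^\uparrow+K,\qquad f=g^\downarrow-K,\qquad [f,g]=\set{(x,y)\in\Omega\times\R: f(x)\leq y\leq g(x)}.
\]

\begin{prop}\label{prop:strip}
The strip $[f,g]$ is closed, is $K$-admissible and contains $\Gamma$. Moreover
\begin{equation}\label{eq:conj}
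f=g^\downarrow-K,\qquad g=f^\uparrow+K,\qquad 0\leq g-f\leq K .
\end{equation}
\end{prop}

\begin{proof}
The strip is closed by semicontinuity. If $|x-z|<\delta$, then $g(z)\leq f_0(x)+K$, so that $f\leq f_0$. If in addition $(x,y)\in\Gamma$, then $y\leq f_0(z)+K$, so that $y\leq g(x)$. Thus $\Gamma\subset[f,g]$ and $f\leq g$. By definition of $f$ we have $g(x)\leq f(z)+K$ whenever $|x-z|<\delta$. This gives the admissibility, the bound $g-f\leq K$, and $g\leq f^\uparrow+K\leq f_0^\uparrow+K=g$.
\end{proof}

Every plan concentrated on $[f,g]$ is optimal, and we now choose one of them. Set $h=f+g$ and consider the secondary problem
\begin{equation}\label{eq:second}
\max\set{\int h(x)\,y\,d\gamma(x,y) : \gamma\in\Pi(\mu,\nu),\ \gamma([f,g])=1}.
\end{equation}
The set of competitors is nonempty and weakly compact. The functional is continuous on it, because the first marginal is fixed and $h$ can be approximated in $L^1(\mu)$ by continuous functions. We fix a maximizer $\gamma^\star$ and its disintegration $(\gamma^\star_x)_{x\in\Omega}$ with respect to $\mu$.

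\begin{defn}
Two points $x,x'\in\Omega$ are \textbf{nested} if
\[
(f(x)-f(x'))\,(g(x)-g(x'))<0 ,
\]
that is, if one of the intervals $[f(x),g(x)]$ and $[f(x'),g(x')]$ lies in the interior of the other.
\end{defn}

\subsection{The proof}

Let $N_1,N_2,\dots$ be the level sets of the map $(f,g):\Omega\to\R^2$ which have positive $\mu$-measure. There are at most countably many of them, and we call $N$ their union. The first lemma says that, outside $N$, the plan $\gamma^\star$ only splits mass on nested points.

\begin{lem}\label{lem:exchange}
For $c\in\R$, let $E_c$ be the set of points $x\in\Omega\setminus N$ such that $\gamma^\star_x$ gives positive mass to both $(-\infty,c)$ and $(c,+\infty)$. Then $\mu\otimes\mu$-almost every pair in $E_c\times E_c$ is nested.
\end{lem}

\begin{proof}
Write $x\lhd x'$ if $f(x)\leq f(x')$, $g(x)\leq g(x')$ and $h(x)<h(x')$. Let $W$ be the set of pairs $((x,y),(x',y'))$ of points of $[f,g]$ with $x\lhd x'$ and $y>y'$. For such a pair,
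\[
f(x)\leq f(x')\leq y'<y\leq g(x)\leq g(x'),
\]
so $(x,y')$ and $(x',y)$ also belong to $[f,g]$. Set $\chi=\frac12(\gamma^\star\otimes\gamma^\star)_{|W}$ and, denoting the projections by the names of the variables,
\[
\gamma=\gamma^\star-(x,y)_\#\chi-(x',y')_\#\chi+(x,y')_\#\chi+(x',y)_\#\chi .
\]
Each of the two subtracted measures is at most $\gamma^\star/2$, so $\gamma$ is a competitor in \eqref{eq:second}. Its value exceeds that of $\gamma^\star$ by
\[
\int(h(x')-h(x))(y-y')\,d\chi .
\]
The integrand is positive on $W$, hence $\chi=0$.

For $x,x'\in E_c$, the measure $\gamma^\star_x\otimes\gamma^\star_{x'}$ gives positive mass to $\{y>y'\}$. Therefore almost no pair in $E_c\times E_c$ satisfies $x\lhd x'$, and by symmetry almost none satisfies $x'\lhd x$. Since $E_c$ is disjoint from $N$, almost none satisfies $(f,g)(x)=(f,g)(x')$. All the remaining pairs are nested.
\end{proof}

The second lemma is the only place where the geometry of $\R^d$ is used.

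\begin{lem}\label{lem:nested}
Let $E\subset\Omega$ be a Borel set such that $\mu\otimes\mu$-almost every pair in $E\times E$ is nested. Then $\mu(E)=0$.
\end{lem}

\begin{proof}
\emph{Step 1: removing negligible sets.} Two points in the same level set of $f$, of $g$, or of $g-f$ are not nested. Hence each of these level sets meets $E$ in a negligible set. The values of a function at its points of local maximum on $\Omega$ form a countable set, since each of them is the maximum of the function on the trace of a rational ball. The same holds for local minima. After removing a negligible set we may thus assume that:
\begin{itemize}
\item[(a)] $g-f<K$ on $E$, and no point of $E$ is a point of local maximum of $f$, or of local minimum of $g$, on $\Omega$.
\end{itemize}
Any two points $(a,b)$ and $(a',b')$ of the support of $(f,g)_\#(\mu_{|E})$ satisfy $(a-a')(b-b')\leq0$, because the opposite inequality is an open condition. Discarding the points of $E$ whose image is not in this support, we may also assume that:
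\begin{itemize}
\item[(b)] any two points of $E$ can be labelled $x,x'$ in such a way that $f(x')\leq f(x)$ and $g(x')\geq g(x)$.
\end{itemize}

\emph{Step 2: two different balls touch each point.} Let $x\in E$. By (a) there are points $x_n\to x$ in $\Omega$ with $f(x_n)>f(x)$. By \eqref{eq:conj} there are $z_n\in\Omega\cap B(x_n,\delta)$ with $g(z_n)-K>f(x)$, and then $f>f(x)$ on the whole of $\Omega\cap B(z_n,\delta)$. Let $z$ be a cluster point of $(z_n)$. Using the upper semicontinuity of $g$, we get
\begin{equation}\label{eq:z}
f>f(x)\ \text{ on }\Omega\cap B(z,\delta),\qquad |z-x|=\delta,\qquad g(z)\geq f(x)+K .
\end{equation}
Here $|z-x|\leq\delta$ follows by passing to the limit, and $|z-x|\geq\delta$ follows from the first property. In the same way there is $\tilde z\in\Omega$ with
\begin{equation}\label{eq:ztilde}
g<g(x)\ \text{ on }\Omega\cap B(\tilde z,\delta),\qquad|\tilde z-x|=\delta,\qquad f(\tilde z)\leq g(x)-K .
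\end{equation}
If $z=\tilde z$, then $g(z)-f(z)\geq2K-(g(x)-f(x))>K$, which contradicts \eqref{eq:conj}. Hence the unit vectors $e(x)=(z-x)/\delta$ and $\tilde e(x)=(\tilde z-x)/\delta$ are different.

If $x,x'\in E$ are labelled as in (b), then by \eqref{eq:z} and \eqref{eq:ztilde} the point $x'$ lies in neither of the two balls attached to $x$. With $v=x'-x$, this reads
\begin{equation}\label{eq:wedge}
v\cdot e(x)\leq\frac{|v|^2}{2\delta},\qquad v\cdot\tilde e(x)\leq\frac{|v|^2}{2\delta}.
\end{equation}

\emph{Step 3: covering by hypersurfaces.} Two different unit vectors satisfy $(e-\tilde e)\cdot e>0>(e-\tilde e)\cdot\tilde e$. Therefore $E$ is covered by the sets
\[
E_{\theta,k}=\set{x\in E:\theta\cdot e(x)>1/k,\ \theta\cdot\tilde e(x)<-1/k},
\]
where $k$ is a positive integer and $\theta$ ranges over a countable dense set of unit vectors. Take two points of $E_{\theta,k}$ at distance at most $\delta/k$, label them as in (b), and write $v=x'-x=a\theta+w$ with $w\perp\theta$. We use the first inequality of \eqref{eq:wedge} if $a\geq0$, and the second one if $a<0$. In both cases
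\[
\frac{|a|}k-|w|\leq\frac{|v|^2}{2\delta}\leq\frac{|a|+|w|}{2k},
\]
that is, $|a|\leq(2k+1)|w|$. So every subset of $E_{\theta,k}$ of diameter at most $\delta/k$ lies in a Lipschitz graph over $\theta^\perp$. Countably many Lipschitz hypersurfaces cover $E$, and $\mu(E)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
By Lemmas \ref{lem:exchange} and \ref{lem:nested}, $\mu(E_c)=0$ for every rational $c$. Hence for almost every $x\in\Omega\setminus N$ the measure $\gamma^\star_x$ is a Dirac mass, at a point that we call $T(x)$.

On $N_i$ the functions $f$ and $g$ take constant values $f_i$ and $g_i$, and the second marginal $\nu_i$ of $\gamma^\star_{|N_i\times\Omega'}$ is concentrated on $[f_i,g_i]$. Since $\mu$ has no atom, we may define $T$ on $N_i$ as any Borel map sending $\mu_{|N_i}$ onto $\nu_i$.

Then $T_\#\mu=\nu$ and $\gamma_T$ is concentrated on the $K$-admissible set $[f,g]$. After a change on a negligible set, $\omega_\delta(T)=K$.
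\end{proof}

\section{Counter-examples}

We now show that neither the assumption on the target nor the one on $\mu$ can be dropped from Theorem \ref{thm:exist}. Dilating $\mu$ changes $\delta$ at will, so each proof is given for a convenient value of $\delta$.

\begin{thm}\label{thm:convex}
Let $m\geq2$, $1\leq d\leq m$ and $\delta>0$. There are convex bodies $\Omega\subset\R^d$ and $\Omega'\subset\R^m$, and probabilities $\mu$ and $\nu$ on them with densities which are smooth and positive up to the boundary, such that $\omega_\delta$ has no minimizer on $\Tau(\mu,\nu)$. If $d<m$, both densities can be taken constant.
\end{thm}

\begin{thm}\label{thm:rough}
Let $m\geq2$, $d\geq1$ and $\delta>0$. There are bounded Borel sets of positive Lebesgue measure in $\R^d$ and $\R^m$ such that, if $\mu$ and $\nu$ are the uniform probabilities on them, $\omega_\delta$ has no minimizer on $\Tau(\mu,\nu)$.
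\end{thm}

\begin{thm}\label{thm:sharp}
Let $d\geq2$ and $\delta>0$. There are compactly supported probabilities $\mu$ on $\R^d$ and $\nu$ on $\R$ such that $\mu$ has a bounded density with respect to $\mathcal H^{d-1}$ on three parallel hyperplanes, and $\omega_\delta$ has no minimizer on $\Tau(\mu,\nu)$.
\end{thm}

In each case we find a number $K$ such that some plan has cost at most $K$, while no map has. By Proposition \ref{prop:nogap}, the infimum among maps is then equal to $K$ and is not attained.

\subsection{Smooth densities on convex bodies}

We take $\delta=2$. The two bodies will be thin cylinders closed by spherical caps. We shall see that a map of cost at most $2$ produces an almost $1$-Lipschitz transport between their cross-sections, going from the target to the source, which is \textbf{essentially injective}, meaning injective on a set of full measure.

Let $D\subset\R^{d-1}$ be a compact box centred at the origin, and $\sigma$ a probability on $D$ with a smooth, positive and even density $\rho$. For $d=1$, $D$ is a point. Given a small $\ve>0$, set
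\[
c(u)=\sqrt{1-\ve^2|u|^2},\qquad\xi(u)=(c(u),\ve u),\qquad a=\frac14\int c\,d\sigma,
\]
\[
\Omega=\set{(x_1,\ve u):u\in D,\ |x_1|\leq a+c(u)}.
\]
This is a convex body. Let $\mu$ be the probability on $\Omega$ with density proportional to $\rho(u)$. The two ends $R$ and $L=-R$ of $\Omega$ are the images of $[-1,1]\times D$ by
\[
r(t,u)=ate_1+\xi(u),\qquad\ell(t,u)=ate_1-\xi(u).
\]
They are disjoint. If $\lambda=\frac12dt\otimes\sigma$, the choice of $a$ gives $\mu_{|R}=\frac15r_\#\lambda$ and $\mu_{|L}=\frac15\ell_\#\lambda$.

A point of $\Omega\setminus(R\cup L)$ lies in all the open balls $B(ate_1,1)$, $|t|\leq1$, and the closures of these balls cover $\Omega$. Also, $R$ and $L$ have diameter less than $2$. Hence, \emph{if two points of $\Omega$ are at distance at least $2$, one is in $R$ and the other is in $L$}. For such points,
\[
|r(t,u)-\ell(s,v)|^2-4=a(t-s)\big(a(t-s)+2c(u)+2c(v)\big)-|\xi(u)-\xi(v)|^2 .
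\]
The right-hand side is an increasing function of $t-s\in[-2,2]$, which vanishes at some $\Theta(u,v)\geq0$. Thus
\begin{equation}\label{eq:sign}
|r(t,u)-\ell(s,v)|-2\quad\text{has the sign of}\quad t-s-\Theta(u,v).
\end{equation}
Since $4a$ and $c$ are $1+O(\ve^2)$, and $|\xi(u)-\xi(v)|^2=(1+O(\ve^2))\ve^2|u-v|^2$, we have $\Theta(u,v)=(1+O(\ve^2))\ve^2|u-v|^2$ uniformly on $D\times D$.

We define $\Omega'\subset\R^m$ and $\nu$ by the same construction, starting from a box $D'\subset\R^{m-1}$, a probability $\sigma'$ on it, and the parameter $\ve'=\ve(1+\ve)$. The corresponding objects carry a prime. For $\ve$ small enough,
\begin{equation}\label{eq:theta}
1-\ve\leq\frac{\Theta(u,v)}{\ve^2|u-v|^2}\leq1+\ve,\qquad 1+\ve\leq\frac{\Theta'(u,v)}{\ve^2|u-v|^2}\leq1+3\ve,
\end{equation}
for all $u\neq v$ in $D$ and in $D'$ respectively.

\begin{lem}\label{lem:plan}
If there is a $1$-Lipschitz map $U:D'\to D$ with $U_\#\sigma'=\sigma$, then some $\gamma\in\Pi(\mu,\nu)$ satisfies $\om_2(\gamma)\leq2$.
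\end{lem}

\begin{proof}
With $(t,u)$ distributed according to $\frac15\lambda'$, couple $r(t,U(u))$ with $r'(t,u)$, and $\ell(t,U(u))$ with $\ell'(t,u)$. Couple the two middle parts, both of mass $3/5$, in any way. Two points of $\Omega'$ at distance larger than $2$ have the form $r'(t,u)$ and $\ell'(s,v)$, with
\[
t-s>\Theta'(u,v)\geq\Theta(U(u),U(v)).
\]
By \eqref{eq:sign}, the points coupled with them are also at distance larger than $2$.
\end{proof}

\begin{lem}\label{lem:rigid}
If some $T\in\Tau(\mu,\nu)$ satisfies $\omega_2(T)\leq2$, then there is an essentially injective $\Lambda_\ve$-Lipschitz map from $D'$ to $D$ which sends $\sigma'$ onto $\sigma$, where $\Lambda_\ve^2=(1+4\ve)/(1-\ve)$.
\end{lem}

\begin{proof}
Let $\Gamma=\Supp\gamma_T$. For $y\in\Omega'$, the fibre $\Gamma^y=\{x:(x,y)\in\Gamma\}$ is compact and not empty. For $p=(t,u)$ and $q=(s,v)$ in $O=(-1,1)\times D'$, write $p\succ q$ if $t-s>\Theta'(u,v)$. This is an open condition. It implies $|r'(p)-\ell'(q)|>2$, so that every point of $\Gamma^{r'(p)}$ is at distance at least $2$ from every point of $\Gamma^{\ell'(q)}$.

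\emph{Step 1: the ends correspond.} Given $p\in O$, choose $q\in O$ with $p\succ q$, and a point $x_0\in\Gamma^{\ell'(q)}$. Then $x_0$ lies in one end of $\Omega$, and $\Gamma^{r'(\tilde p)}$ lies in the other end for all $\tilde p$ near $p$. Since $O$ is connected, all the fibres $\Gamma^{r'(p)}$ lie in the same end. As $\mu$ is even, we may assume that $\Gamma^{r'(p)}\subset R$ for all $p\in O$, and then $\Gamma^{\ell'(q)}\subset L$ for all $q\in O$. Set
\[
F(p)=r^{-1}(\Gamma^{r'(p)}),\qquad G(q)=\ell^{-1}(\Gamma^{\ell'(q)}).
\]
By \eqref{eq:sign},
\begin{equation}\label{eq:key}
p\succ q,\quad(\tau,w)\in F(p),\quad(\tilde\tau,\tilde w)\in G(q)\quad\Longrightarrow\quad\tau-\tilde\tau\geq\Theta(w,\tilde w)\geq0 .
\end{equation}
The four ends have the same mass. Hence the restrictions of $5\gamma_T$ to $R\times R'$ and to $L\times L'$ become, in our coordinates, two plans $\gamma_R,\gamma_L\in\Pi(\lambda,\lambda')$.

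\emph{Step 2: the coordinate $t$ is preserved.} Let $\alpha(p)$ be the minimum of the first coordinate on $F(p)$, and $\beta(p)$ its maximum on $G(p)$. These functions are semicontinuous, and $\alpha(p)\geq\beta(q)$ if $p\succ q$. In particular $\alpha(t,u)\geq\beta(s,u)$ for $t>s$. For fixed $u$, the open intervals $\{\tau:\alpha(t,u)<\tau<\beta(t,u)\}$ are therefore pairwise disjoint, and all but countably many are empty. So $\alpha\geq\beta$ holds $\lambda'$-almost everywhere.

On the other hand, the first coordinate $\tau$ has mean zero under $\lambda$, so
\[
\int\alpha\,d\lambda'\leq\int\tau\,d\gamma_R=0=\int\tau\,d\gamma_L\leq\int\beta\,d\lambda' .
\]
It follows that $\alpha=\beta$ almost everywhere, and that $\tau=\alpha(p)$ for $\gamma_R$-almost every $((\tau,w),p)$. In particular $\alpha$ and $\beta$ are uniformly distributed on $[-1,1]$.

Now let $p=(t,u)$ and $q=(s,v)$ be any points of $O$ with $t>s$. Since $\Theta'$ is quadratically small, cutting the segment $[p,q]$ into sufficiently many equal parts gives a chain $p\succ p_1\succ\dots\succ p_k\succ q$. By openness we may move the $p_i$ into the dense set $\{\alpha=\beta\}$, and we obtain $\alpha(p)\geq\beta(q)$. Thus $\beta\leq\alpha(t,u)$ on a set of $\lambda'$-measure $(1+t)/2$, which forces $\alpha(t,u)\geq t$. Since $\alpha$ has mean zero,
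\[
\alpha(t,u)=\beta(t,u)=t\qquad\text{for $\lambda'$-almost every }(t,u).
\]

\emph{Step 3: the transverse coordinate.} By Step 2 and the compactness of $\Gamma$, for every $p=(t,u)\in O$ we can choose $V(p)$ and $W(p)$ in $D$ such that $(t,V(p))\in F(p)$ and $(t,W(p))\in G(p)$. Whatever the choice, \eqref{eq:theta} and \eqref{eq:key} give
\begin{equation}\label{eq:holder}
(1-\ve)\ve^2\,|V(t,u)-W(s,v)|^2\leq t-s\qquad\text{if }(t,u)\succ(s,v).
\end{equation}
For small $\eta>0$, the values of $V$ on some neighbourhood of $(t,u)$ are thus within $C\sqrt\eta$ of $W(t-\eta,u)$, with $C$ independent of $\eta$. Hence $V$ is continuous. So is $W$, by the symmetric argument, and letting $\eta\to0$ gives $V=W$. Since every choice of $V$ is continuous, only one choice is possible.

Given $t\in(-1,1)$, two points $u\neq v$ of $D'$ and a large integer $k$, set
\[
p_i=\Big(t-i\,\frac{(1+4\ve)\ve^2|u-v|^2}{k^2},\ u+\frac ik(v-u)\Big),\qquad0\leq i\leq k .
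\]
Then $p_i\succ p_{i+1}$, and \eqref{eq:holder} yields $|V(p_i)-V(p_{i+1})|\leq\Lambda_\ve|u-v|/k$. We sum over $i$ and let $k\to\infty$. The last point $p_k$ tends to $(t,v)$, so $V(t,\cdot)$ is $\Lambda_\ve$-Lipschitz.

\emph{Step 4: conclusion.} By Steps 2 and 3, $\gamma_R$ is the image of $\lambda'$ by $(t,u)\mapsto((t,V(t,u)),(t,u))$. Its first marginal is $\lambda$, so $V(t,\cdot)_\#\sigma'=\sigma$ for almost every $t$. Moreover $\gamma_T$ is concentrated on the graph of $T$, so $T(r(t,V(t,u)))=r'(t,u)$ for almost every $(t,u)$. By Fubini's theorem, $V(t,\cdot)$ is essentially injective for almost every $t$.
\end{proof}

It remains to choose the cross-sections. Let $J=[-4\pi,4\pi]$.
\begin{itemize}
\item If $d<m$, take $D=J^{d-1}$ and $D'=J^{m-1}$, with the uniform measures. Let $U$ be the projection on the first $d-1$ coordinates.
\item If $d=m\geq2$, take $D=[-\pi,\pi]\times J^{d-2}$ and $D'=[-2\pi,2\pi]\times J^{d-2}$, both with density proportional to $2+\cos u_1$. Let $U$ be the identity on $D$, and let it fold the parts $\{\pm u_1\geq\pi\}$ by $u_1\mapsto\pm2\pi-u_1$.
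\end{itemize}
In both cases $U$ is $1$-Lipschitz and $U_\#\sigma'=\sigma$. The second choice is modelled on Louet's example, reported in \cite[Section 4]{LPS}, where a folding map has a smaller Lipschitz constant than the monotone ones.

\begin{lem}\label{lem:boxes}
With these choices there is $\Lambda>1$ such that no $\Lambda$-Lipschitz map $D'\to D$ sending $\sigma'$ onto $\sigma$ is essentially injective.
\end{lem}

\begin{proof}
For $d=1$ every map $D'\to D$ is constant, so let $d\geq2$. If the statement is false, there are essentially injective maps $V^k$ sending $\sigma'$ onto $\sigma$, with Lipschitz constants at most $1+1/k$. Up to a subsequence they converge uniformly to a $1$-Lipschitz map $V$, and $V_\#\sigma'=\sigma$.

Call \emph{long} the coordinates of $D$ and $D'$ which range over $J$. We claim that each long component $V_i$ equals $\pm u_j$ for some long coordinate $u_j$. The first nonzero Neumann eigenvalue of $J$ is $1/64$; it is simple, with eigenfunction $\sin(u/8)$. For $[-2\pi,2\pi]$ with the weight $2+\cos u$, which lies between $1$ and $3$, the first nonzero Neumann eigenvalue is at least $\frac13\cdot\frac1{16}>\frac1{64}$. Since $\sigma'$ is a product measure, every Lipschitz function $\psi$ with mean zero satisfies
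\[
\int|\nabla\psi|^2\,d\sigma'\geq\frac1{64}\int\psi^2\,d\sigma',
\]
with equality only if $\psi=\sum_jb_j\sin(u_j/8)$, the sum being over long coordinates. Take $\psi=\sin(V_i/8)$. As $V_i$ is $1$-Lipschitz and uniformly distributed on $J$, this function has mean zero, and
\[
\int\psi^2\,d\sigma'=\frac12,\qquad\int|\nabla\psi|^2\,d\sigma'\leq\frac1{64}\int\cos^2(V_i/8)\,d\sigma'=\frac1{128}.
\]
So equality holds, with $\sum b_j^2=1$ and $\sum|b_j|=\max\psi\leq1$. Exactly one $b_j$ is nonzero, it equals $\pm1$, and the claim follows. Different long components use different coordinates, because $\sigma$ is absolutely continuous. Composing with a symmetry of $D'$, we may assume that $V_i(u)=u_i$ for every long component.

We now use the Poincar\'e--Miranda theorem: a continuous map $\Psi$ from a box of $\R^n$ to $\R^n$ takes the value $y$ if, for each $i$, $\Psi_i-y_i$ is positive on one of the two faces orthogonal to $e_i$ and negative on the other. We also use that a Lipschitz map from such a box to $\R^n$ sends negligible sets to negligible sets. Let $A_k$ be a set of full measure on which $V^k$ is injective.

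Suppose first that $d<m$, so that $V$ is the projection. For large $k$, the image by $V^k$ of every slice $J^{d-1}\times\{\bar u\}$ contains $[-1,1]^{d-1}$. Choose two slices in which $A_k$ has full measure. Almost every point of $[-1,1]^{d-1}$ has a preimage in $A_k$ in each of them, a contradiction.

Suppose now that $d=m$, so that $V(u_1,\bar u)=(V_1(u_1,\bar u),\bar u)$. For almost every $\bar u$, hence by continuity for $\bar u=0$, the function $V_1(\cdot,\bar u)$ sends the density $(2+\cos u_1)/(8\pi)$ on $[-2\pi,2\pi]$ onto the density $(2+\cos u_1)/(4\pi)$ on $[-\pi,\pi]$. If $V_1(\cdot,0)$ were monotone, it would send $[2\pi-\eta,2\pi]$ into an interval of length $\eta$ at one end of $[-\pi,\pi]$. As $\eta\to0$, the first interval has mass $3\eta/(8\pi)+o(\eta)$ and the second has mass $2\eta/(8\pi)+o(\eta)$, so this is impossible.

Hence there are $s_1<s_2<s_3$ and $y_1$ such that $V_1(s_2,0)$ lies strictly on one side of $y_1$, and $V_1(s_1,0)$ and $V_1(s_3,0)$ lie strictly on the other. For $\eta$ small and then $k$ large, the images by $V^k$ of the two boxes $[s_1,s_2]\times[-\eta,\eta]^{d-2}$ and $[s_2,s_3]\times[-\eta,\eta]^{d-2}$ both contain a neighbourhood of $(y_1,0)$. Almost every point of this neighbourhood has a preimage in $A_k$ in the interior of each box, which is again a contradiction.
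\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Take $\ve$ so small that the construction above applies and $\Lambda_\ve\leq\Lambda$. By Lemma \ref{lem:plan} some plan has cost at most $2$. By Lemmas \ref{lem:rigid} and \ref{lem:boxes} no map has.
\end{proof}

\subsection{Absolutely continuous measures in all dimensions}

In the previous example, the optimal plans make $x$ a non-injective function of $y$ near the ends. To obtain the same effect when $d>m$, we need a set of positive measure in $\R^d$ whose points are all distinguished by a totally ordered family of traces of unit balls. This is a phenomenon of Nikodym type, and the proof below is a variant of the Venetian blind construction. See \cite{Fal} for Nikodym sets and \cite{CDK} for their analogue with unit spheres; a related phenomenon is used in \cite{AKP} to obtain atomic conditional measures on segments. We give a full proof because we need the ordering.

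\begin{lem}\label{lem:nik}
For every $n\geq1$ there exist a Borel set $P\subset B(e_1,\frac1{10})\subset\R^n$ with $|P|>0$, a dense sequence $(p_i)_{i\geq1}$ of distinct points of $(0,1)$, pairwise disjoint balls $Z_i\subset B(0,\frac1{10})$, and a Borel function $\varphi:P\to(0,1)\setminus\{p_i:i\geq1\}$, such that:
\begin{itemize}
\item[(i)] $\varphi$ is injective, and it sends the uniform probability on $P$ onto the Lebesgue measure of $(0,1)$;
\item[(ii)] for $x\in P$ and $z\in Z_i$, we have $|x-z|<1$ if and only if $\varphi(x)<p_i$.
\end{itemize}
\end{lem}

\begin{proof}
We first construct a compact set $C\subset\R$ and continuous maps $z:C\to B(0,\frac1{10})$ and $X:C\to B(e_1,\frac1{10})$ such that $|X(C)|>0$ and, for $s,t\in C$,
\begin{equation}\label{eq:sweep}
|X(t)-z(s)|\geq1\ \text{ if }s\leq t,\qquad|X(t)-z(s)|\leq1\ \text{ if }s\geq t .
\end{equation}
For $n=1$, take $C=[0,\frac1{100}]$, $z(t)=t$ and $X(t)=1+t$. In Steps 1 to 3 we suppose $n\geq2$.

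\emph{Step 1: the induction.} For $\zeta\in\R^{n-1}$ let $w(\zeta)=(1,\zeta)/\sqrt{1+|\zeta|^2}$. We identify a vector $v\in\R^n$ with the affine function $v(\zeta)=v\cdot(1,\zeta)$. At stage $k$ we have the following objects:
\begin{itemize}
\item a finite union $C_k$ of disjoint compact intervals $I$;
\item a map $z_k:C_k\to\R^n$ which is affine on each $I$, with velocity $v_I$;
\item for each $I$, a nondegenerate closed simplex $\Delta_I\subset\R^{n-1}$ on which $v_I>0$.
\end{itemize}
With $\Sigma_k=\bigcup_II\times\Delta_I$, we require that
\begin{equation}\label{eq:induct}
(t-s)\big(|z_k(t)+w(\zeta)-z_k(s)|^2-1\big)>0\quad\text{for }(t,\zeta)\in\Sigma_k,\ s\in C_k\setminus\{t\}.
\end{equation}
We start with $C_0=[0,\frac1{100}]$, $z_0(t)=te_1$ and a simplex contained in $B(0,\frac1{100})$.

To pass to stage $k+1$, put $\eta=\eta_k=1/(k+2n)$. For each $I$, let $a_1,\dots,a_n$ be the vertices of $\Delta_I$ and $\lambda_1,\dots,\lambda_n$ its barycentric coordinates, and set
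\[
v_I^j=\eta^2v_I+(1-\eta^2)\,n\,v_I(a_j)\,\lambda_j,\qquad1\leq j\leq n .
\]
These affine functions are positive on $\Delta_I$ and their average is $v_I$. Cut $I$ into $nN$ equal intervals, labelled cyclically by $1,\dots,n$. Let $z^N$ be continuous on $I$, equal to $z_k$ at its left endpoint, and with velocity $v_I^j$ on the intervals labelled $j$. Then $z^N\to z_k$ uniformly as $N\to\infty$.

We claim that for large $N$, \eqref{eq:induct} holds with $z^N$ in place of $z_k$. If $s$ and $t$ lie in the same $I$, then $z^N(t)-z^N(s)=(t-s)\bar v$, where $\bar v$ is a convex combination of the $v_I^j$. The left-hand side of \eqref{eq:induct} becomes
\[
(t-s)^2\big(2\,w(\zeta)\cdot\bar v+(t-s)|\bar v|^2\big).
\]
Here $w(\zeta)\cdot\bar v$ has a positive lower bound and $|\bar v|$ has an upper bound, both independent of $N$. So there is $r>0$, smaller than the gaps of $C_k$ and independent of $N$, such that the claim holds for $0<|t-s|\leq r$. For $|t-s|\geq r$ it follows from \eqref{eq:induct}, compactness and uniform convergence.

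Fix such an $N$, with $|z^N-z_k|\leq2^{-k}/100$. Replace each of the small intervals by the concentric closed interval whose length is $1-\eta^2$ times as large. These intervals form $C_{k+1}$, and $z_{k+1}$ is the restriction of $z^N$. To an interval labelled $j$ inside $I$ we attach the simplex $\Delta_I\cap\{\lambda_j\geq\eta\}$, which is homothetic to $\Delta_I$ with ratio $1-\eta$. Then $\Sigma_{k+1}\subset\Sigma_k$, and \eqref{eq:induct} holds at stage $k+1$.

\emph{Step 2: the measure stays bounded below.} By \eqref{eq:induct}, the map $\Phi_k(t,\zeta)=z_k(t)+w(\zeta)$ is injective on $\Sigma_k$. Its Jacobian is $v_I(\zeta)(1+|\zeta|^2)^{-(n+1)/2}$. Hence $|\Phi_k(\Sigma_k)|\geq2^{-n}M_k$, where
\[
M_k=\sum_I|I|\int_{\Delta_I}v_I(\zeta)\,d\zeta .
\]
On a simplex $\Delta$ we have $\int_\Delta\lambda_j=|\Delta|/n$ and $|\Delta\cap\{\lambda_j<\eta\}|\leq n\eta|\Delta|$. Therefore
\[
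\int_{\Delta\cap\{\lambda_j\geq\eta\}}\lambda_j\geq(1-n^2\eta^2)\int_\Delta\lambda_j .
\]
Since $v_I=\sum_jv_I(a_j)\lambda_j$, this gives $M_{k+1}\geq(1-\eta_k^2)^2(1-n^2\eta_k^2)M_k$. As $\sum\eta_k^2<\infty$, we get $\inf_kM_k>0$.

\emph{Step 3: the limit.} Let $C=\bigcap C_k$ and $\Sigma=\bigcap\Sigma_k$. As $\sum\eta_k=\infty$, the diameters of the simplices tend to zero. So the compact set $\Sigma$ is the graph of a continuous map $t\mapsto\zeta(t)$ on $C$. Let $z$ be the uniform limit of the $z_k$ on $C$, and $X(t)=z(t)+w(\zeta(t))$. These maps take values in the required balls, and \eqref{eq:sweep} follows from \eqref{eq:induct}.

Every sequence $(t_k,\zeta_k)\in\Sigma_k$ has a subsequence converging to a point $(t,\zeta(t))$ of $\Sigma$. Along it $\Phi_k(t_k,\zeta_k)\to X(t)$, because $|z_k-z_l|\leq2^{-l}$ on $C_k$ for $k\geq l$, and each $z_l$ is continuous. Thus every neighbourhood of the compact set $X(C)$ contains $\Phi_k(\Sigma_k)$ for large $k$. By Step 2, $|X(C)|>0$.

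\emph{Step 4: conclusion.} Let $S$ be a countable dense subset of $C$ which contains the endpoints of the gaps of $C$. Between any two points of $C\setminus S$ there is a point of $S$. Choose a compact set $P_1\subset X(C)$ of positive measure which is disjoint from the unit spheres centred at the points $z(s)$, $s\in S$. If $x=X(t)\in P_1$, then \eqref{eq:sweep} shows that $t\notin S$ and that, for $s\in S$,
\[
|x-z(s)|<1\iff t<s .
\]
So $t=t(x)$ is determined by $x$, and is a continuous injective function on $P_1$. Its distribution function $F$ under the uniform probability on $P_1$ is continuous, and $\varphi=F\circ t$ is uniformly distributed on $(0,1)$.

Let $P$ be the set of $x\in P_1$ with $\varphi(x)\notin F(S)\cup\{0,1\}$. It has full measure in $P_1$. For $x\in P$ and $s\in S$, the conditions $t(x)<s$ and $\varphi(x)<F(s)$ are equivalent. Hence the values of $\varphi$ at two distinct points of $P$ are strictly separated by a point of $F(S)$. This shows that $\varphi$ is injective on $P$ and that $F(S)$ is dense in $[0,1]$.

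Finally, enumerate $F(S)\cap(0,1)$ without repetition as $p_i=F(s_i)$, and let $Z_i$ be a small ball centred at $z(s_i)$. By compactness of $P_1$, (ii) holds if the radius is small enough. The balls are disjoint by (i) and (ii).
\end{proof}

Removing a negligible set, we may assume that $P$ is contained in the support of the uniform measure on $P$. The next proof compares the masses of balls on the two sides, an invariant which is also used for Gromov--Wasserstein distances (see \cite{MN}).

\begin{proof}[Proof of Theorem \ref{thm:rough}]
We take $\delta=1$ and apply Lemma \ref{lem:nik} with $n=d$. We shall reproduce the same pattern in $\R^m$, with a whole spherical cap in place of each point of $P$. Let
\[
\theta(p)=\frac1{10}\Big(p+\sum_{i:\,p_i<p}2^{-i}\Big),\qquad Y(p,u)=\big(\theta(p)+\sqrt{1-|u|^2},\,u\big).
\]
Let $Q$ be the set of points $Y(p,u)$ with $p\in(0,1)\setminus\{p_i:i\geq1\}$, $u\in\R^{m-1}$ and $|u|\leq\frac1{10}$. The map $Y$ is injective, and in the coordinates $(p,u)$ the Lebesgue measure on $Q$ is $\frac1{10}\,dp\,du$.

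Let $\theta_i$ be the midpoint of the jump of $\theta$ at $p_i$. The number $|Y(p,u)-\theta_ie_1|-1$ has the sign of $p-p_i$, and for fixed $i$ it is bounded away from zero. Hence, if $W_i\subset B(0,\frac14)$ is a small enough ball centred at $\theta_ie_1$, then for $y\in W_i$ and $Y(p,u)\in Q$,
\begin{equation}\label{eq:pattern}
|Y(p,u)-y|\leq1\iff p<p_i .
\end{equation}
In particular the $W_i$ are disjoint. Shrinking $Z_i$ or $W_i$, we arrange that $|Z_i|/|P|=|W_i|/|Q|$. Let $\mu$ and $\nu$ be the uniform probabilities on $P\cup\bigcup Z_i$ and $Q\cup\bigcup W_i$, and set
\[
\kappa=\mu(P)=\nu(Q),\qquad b_i=\mu(Z_i)=\nu(W_i)>0 .
\]
Each of the sets $P$, $\bigcup Z_i$, $Q$ and $\bigcup W_i$ has diameter less than $1$.

Consider the plan which sends each $x\in P$ to the points $Y(\varphi(x),u)$, with $u$ uniformly distributed, and which couples $Z_i$ with $W_i$ in any way. By Lemma \ref{lem:nik} and \eqref{eq:pattern}, it belongs to $\Pi(\mu,\nu)$ and has cost at most $1$.

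Set $A(x)=\mu(B(x,1))$ and $A'(y)=\nu(\overline{B(y,1)})$. The function $H(p)=\kappa+\sum_{p_i>p}b_i$ is strictly decreasing on $(0,1)$, and
\[
A=H\circ\varphi\ \text{ on }P,\qquad A'(Y(p,u))=H(p)\ \text{ on }Q,
\]
while $A$ on $Z_i$ and $A'$ on $W_i$ are both equal to $c_i=1-\kappa+\kappa p_i$. In particular $\int A\,d\mu=\int A'\,d\nu$.

Suppose that $T\in\Tau(\mu,\nu)$ satisfies $\omega_1(T)\leq1$. Then $T$ maps $\Omega\cap B(x,1)$ into $\overline{B(T(x),1)}$, so $A\leq A'\circ T$. The two sides have the same integral, hence they are equal almost everywhere. Moreover $A'$ avoids the countable set $\{c_i:i\geq1\}$ almost everywhere on $Q$. So there is a Borel set $E\subset T^{-1}(Q)$ with $\mu(E)=\kappa$ such that every $x\in E$ lies in $P$ and satisfies $T(x)=Y(\varphi(x),u)$ for some $u$.

Since $\varphi$ is injective, $T$ is injective on $E$. Thus $T(E)$ is a Borel set, and it contains at most one point for each value of $p$. As $m\geq2$, Fubini's theorem gives $\nu(T(E))=0$. This contradicts $\nu(T(E))\geq\mu(E)>0$.
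\end{proof}

\begin{rem}
For $d>m\geq2$ our example relies on a very irregular set. We do not know whether existence can fail in these dimensions for smooth positive densities on convex bodies.
\end{rem}

\subsection{Measures carried by hypersurfaces}

In the last example, the strictly nested intervals excluded by Lemma \ref{lem:nested} do occur, over a subset of a hyperplane.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take $\delta=\sqrt2$, apply Lemma \ref{lem:nik} with $n=d-1$, and consider in $\R^d$ the sets
\[
P_0=P\times\{0\},\qquad Z^\pm=\bigcup_iZ_i\times\{\pm1\}.
\]
We regard $\varphi$ as a function on $P_0$. Each of the three sets has diameter less than $\delta$, and $Z^+$ and $Z^-$ are at distance $2$. A point $x\in P_0$ is at distance less than $\delta$ from a point of $Z_i\times\{\pm1\}$ if and only if $\varphi(x)<p_i$.

Let $\mu$ be a constant multiple of $\mathcal H^{d-1}$ on each of the three sets, with $\mu(P_0)=\frac15$ and $\mu(Z^\pm)=\frac25$. Put $b_i=\mu(Z_i\times\{1\})$. Let $\nu$ have density $\frac1{10}$ on $[-1,1]$, and an atom of mass $b_i$ at each of the two points $\pm(10-p_i)$. The plan which splits $x\in P_0$ equally between $\varphi(x)$ and $-\varphi(x)$, and sends $Z_i\times\{\pm1\}$ to $\pm(10-p_i)$, has cost at most $10$.

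Suppose that $T\in\Tau(\mu,\nu)$ satisfies $\omega_\delta(T)\leq10$. The sets $A^\pm=T^{-1}(\pm[9,10])$ have mass $\frac25$ and are at distance at least $\delta$ from each other. So each of $P_0$, $Z^+$ and $Z^-$ meets at most one of them. Since $\mu(P_0)<\frac25$, both $A^+$ and $A^-$ meet $Z^+\cup Z^-$. After a reflection of the last coordinate, we may assume that $A^+\cap Z^-=A^-\cap Z^+=\emptyset$.

The set $P_0$ misses one of the $A^\pm$, say $A^-$, the other case being symmetric. Then $A^-=Z^-$ up to a negligible set. Every point of $P_0$ is at distance less than $\delta$ from a part of $Z^-$ of positive mass, so $P_0$ misses $A^+$ too, and $A^+=Z^+$ up to a negligible set. Consequently $T$ sends $\mu_{|P_0}$ onto $\nu_{|[-1,1]}$.

Let $x\in P_0$. The set $Z^+\cap B(x,\delta)$ is sent, up to a negligible part, into $[9,10]\cap(-\infty,T(x)+10]$. Comparing masses,
\[
\sum_{p_i>\varphi(x)}b_i\leq\sum_{p_i\geq-T(x)}b_i .
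\]
Since the $p_i$ are dense, this implies $-T(x)\leq\varphi(x)$. Using $Z^-$ we get $T(x)\leq\varphi(x)$ in the same way. On $P_0$, the functions $|T|$ and $\varphi$ are both uniformly distributed on $(0,1)$, so they coincide on a Borel set $E$ of full measure in $P_0$. As $\varphi$ is injective and positive, $T(E)$ is a Borel set disjoint from $-T(E)$. But $T(E)$ has full Lebesgue measure in $[-1,1]$, a contradiction.
\end{proof}

\section{Technical extensions}

We stated Theorem \ref{thm:exist} for compactly supported measures in Euclidean space. We now indicate the changes needed to remove these two restrictions.

\subsection{Unbounded supports}

Theorem \ref{thm:exist} holds when $\Omega$ and $\Omega'$ are merely closed, the costs taking values in $[0,+\infty]$. If every plan has infinite cost, every transport map is optimal. Otherwise, $\Pi(\mu,\nu)$ is tight, so there is still an optimal plan, with finite cost $K$ and support $\Gamma$.

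As in \cite[Section 5.1]{LPS}, the part of $\Gamma$ lying above a ball of radius $\delta/2$ is bounded. Hence $\Gamma$ projects onto $\Omega$ with compact fibres, and $f_0$ is finite and lower semicontinuous. The same observation justifies the remark of Section 2.1 for plans of finite cost. The functions $f$ and $g$ are finite, because $f_0\leq g\leq f_0+K$ and $g-K\leq f\leq f_0$.

In \eqref{eq:second} we replace the integrand by the bounded function $\arctan h(x)\cdot\arctan y$. Lemma \ref{lem:exchange} only uses that the two factors are strictly increasing in $h(x)$ and in $y$. Lemma \ref{lem:nested} only uses that bounded sequences of $\Omega$ have cluster points in $\Omega$. The rest of the proof is unchanged.

\subsection{Riemannian manifolds}

Theorem \ref{thm:exist} also holds when $\R^d$ is replaced by a complete connected Riemannian manifold with its geodesic distance, for instance a sphere. The assumption is then that $\mu$ gives no mass to the sets which, in some chart, lie in a Lipschitz hypersurface.

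Up to the construction of the two points $z\neq\tilde z$ in Lemma \ref{lem:nested}, the proof only uses the metric and the compactness of closed balls. Choose unit speed minimizing geodesics from $x$ to $z$ and to $\tilde z$. They have the same length and different endpoints, so their initial velocities are different. In a chart, the scalar products with these velocities are two nonzero linear forms $e(x)$ and $\tilde e(x)$, which are not positive multiples of each other. So there is again a direction $\theta$ on which the first is positive and the second is negative.

By the first variation formula, $\mathrm{dist}(x+v,z)\leq\delta-e(x)\cdot v+o(|v|)$ as $v\to0$, and similarly for $\tilde z$. Thus \eqref{eq:wedge} holds with $o(|v|)$ on the right-hand sides. Take a countable atlas, and subdivide the sets $E_{\theta,k}$ according to an integer $j$ such that $|e(x)|\leq j$, $|\tilde e(x)|\leq j$, and the two remainders are at most $|v|/(2k)$ for $|v|\leq1/j$. Step 3 then gives $|a|\leq(2kj+1)|w|$ on pieces of diameter at most $1/j$, and the conclusion follows as before.

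\end{document}
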